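# The Least Manipulable Way to Guarantee a Minimum in Claims Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The P–CEA rule of Bandyopadhyay, Ertemel, Kumar and Mukherjee guarantees each claimant the smaller of her claim and a floor $L$, whenever the estate allows. It is immune to transfers of claims that stay above the floor. We determine how far this immunity can be extended to arbitrary transfers. Consider $n\ge3$ agents, with zero claims allowed, and coalitions of at most $k$ agents, where $2\le k<n$. Among all rules that provide the guarantee, the least worst-case increase in a coalition's total award is $g(n,k)L$, where $g(n,k)$ is the value of an explicit linear program in $n$ variables. A rule whose baseline is set by a rank-weighted average attains this bound. We have $g(n,2)=1/(1+2^{3-n})$ and $g(n,n-1)=(\sqrt n-1)^2+o(1)$. The P–CEA rule allows the strictly larger gain $(k-1)L$, but no consistent rule with the same guarantee does better.

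## 1 Introduction

When an estate cannot cover the claims on it, small claimants are often protected by a guaranteed minimum. Such a guarantee invites manipulation: a large creditor can pass parts of her claim to associates, each of whom then collects the minimum.

Bandyopadhyay, Ertemel, Kumar and Mukherjee (2026) study the P–CEA rule, which pays every claim up to a floor $L$ and shares the rest in proportion to the unpaid claims. They support it with two axioms. The *Sustainable Lower Bound on Awards* ($SLBA_L$) is the guarantee itself. *No Advantageous Reallocation* beyond $L$ ($NAR_L$) excludes gains from transfers of claims, provided that every participant stays at or above the floor.

The proviso leaves out the manipulation described above. Some proviso is needed, because with three or more agents only the proportional rule is immune to all transfers. This leaves a quantitative question. How much must a rule concede to manipulators in order to guarantee $L$, and does the P–CEA rule concede more than it must?

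### 1.1 Overview of Our Results

We measure manipulability by the largest amount that at most $k$ of the $n$ agents can add to their total award by redistributing their claims. Throughout, $2\le k<n$, and claims may be zero.

Our first result (Theorem 1) is that the least manipulability compatible with $SLBA_L$ is exactly $g(n,k)L$, where $g(n,k)$ is the value of a small linear program. The lower bound uses no other axiom. It is approached as the total claim grows, and it is not confined to nearly empty estates: if the estate covers a fraction $\rho\in(0,1)$ of a large total claim, the optimum tends to $(1-\rho)g(n,k)L$. The matching rule, which depends on $n$ and $k$, keeps the two stages of the P–CEA rule but raises the baseline when some agents do not use their whole guarantee.

We solve the program in closed form for $k\le4$ and for coalitions that omit fewer than about $\sqrt n$ agents (Proposition 3). Table 1 gives some values. For fixed $k$, the possible improvement over the P–CEA rule is exponentially small in $n$. For unrestricted coalitions it is about $2\sqrt n\,L$.

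**Table 1.** Worst-case gain in units of $L$: the optimum $g(n,k)$ and the P–CEA rule.

| | $n=3$ | $4$ | $5$ | $6$ | $7$ | $8$ | P–CEA |
|---|---|---|---|---|---|---|---|
| $k=2$ | 1/2 | 2/3 | 4/5 | 8/9 | 16/17 | 32/33 | 1 |
| $k=3$ | | 1 | 4/3 | 3/2 | 12/7 | 9/5 | 2 |
| $k=4$ | | | 3/2 | 2 | 9/4 | 12/5 | 3 |
| $k=n-1$ | 1/2 | 1 | 3/2 | 2 | 8/3 | 10/3 | $n-2$ |

Our second result (Theorem 2) is that every improvement sacrifices consistency. A consistent rule satisfying $SLBA_L$ has manipulability at least $(k-1)L$, and the P–CEA rule attains this value for all $n$ and $k$ at once.

### 1.2 Relevant Literature

The link between proportionality and immunity to merging, splitting or reallocating claims goes back to O'Neill (1982), Moulin (1985, 1987) and Chun (1988). Ju, Miyagawa and Sakai (2007) give a general treatment. Merging and splitting are studied separately by de Frutos (1999) and Ju (2003), and Moreno-Ternero (2007) ranks the rules of the TAL family by their non-manipulability. These papers, like that of Bandyopadhyay et al. (2026), ask when a profitable manipulation exists. We determine how small the profit can be made.

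Minimizing the largest gain subject to a fairness requirement is an established approach elsewhere. Andersson, Ehlers and Svensson (2014) use it for envy-free allocation, and Schneider, Schvartzman and Weinberg (2017) use it for coalitions in tournaments. For claims problems, Ertemel (2026) and Zumer, Segal-Halevi and Sarne (2026) find optimal rules against individual misreports when claims are audited or costly to support. In our setting the total claim is fixed and only its ownership changes.

Paying baselines first and then dividing the remainder is studied in general by Hougaard, Moreno-Ternero and Østerdal (2013). Giménez-Gómez and Peris (2014) use a baseline that depends on the claims. Ours is set by a rank-weighted average of the kind used by Weymark (1981) and Yager (1988). Lemma 2 adapts the doubling argument of Hyers (1941). For the standard axioms, see Thomson (2019).

### 1.3 Structure of the Paper

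Section 2 sets up the model and defines the rank-weighted rules. Section 3 proves the matching bounds and evaluates them. Section 4 treats consistent rules, Section 5 treats losses, and Section 6 concludes.

## 2 Model

Fix $N=\{1,\dots,n\}$ with $n\ge3$, a floor $L>0$, and a coalition size $k\in\{2,\dots,n-1\}$. Single agents and the grand coalition cannot gain from transfers, so these are the only sizes of interest. Put $d=k-1$.

For a vector $x$, write $x_S=\sum_{i\in S}x_i$ and $x\wedge t=(\min\{x_i,t\})_{i\in N}$. A *claims problem* is a pair $(c,e)$ with $c\in\mathbb R^N_+$ and $0\le e<c_N$. A *rule* $\varphi$ selects for each problem a vector with $0\le\varphi(c,e)\le c$ and $\varphi_N(c,e)=e$.

### 2.1 Benchmark Rules

The *proportional rule* is $P(c,e)=(e/c_N)c$. The *constrained equal awards rule* is $CEA(c,e)=c\wedge\lambda$, where $\lambda=\lambda(c,e)$ solves $(c\wedge\lambda)_N=e$. Note that $e/n\le\lambda<\max_ic_i$. The *P–CEA rule* with parameter $t\in[0,\infty]$ is
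$$\psi^t(c,e)=a+P(c-a,\,e-a_N),\qquad a=c\wedge\min\{t,\lambda\}.$$
We call $a$ the vector of *baselines*. As in Bandyopadhyay et al. (2026), the floor is reduced to $\lambda$ when the estate cannot pay for it.

**Axiom ($SLBA_L$).** For all $(c,e)$ and $i\in N$, we have $\varphi_i(c,e)\ge\min\{c_i,L,\lambda(c,e)\}$.

### 2.2 Measuring Manipulability

A vector $c'\in\mathbb R_+^N$ is a *reallocation of $c$ by $S$* if $c'_S=c_S$ and $c'_i=c_i$ for all $i\notin S$.

**Definition 1.** For $C>e$, let
$$\Gamma_k(\varphi;C,e)=\sup\,\big[\varphi_S(c',e)-\varphi_S(c,e)\big],$$
where the supremum is over all $c$ with $c_N=C$, all $S$ with $|S|\le k$, and all reallocations $c'$ of $c$ by $S$. The *manipulability* of $\varphi$ is $\Gamma_k(\varphi)=\sup_{C>e\ge0}\Gamma_k(\varphi;C,e)$.

Every reallocation can be reversed, so $\Gamma_k$ also bounds what a coalition can lose by reallocating.

### 2.3 A Family of Rank-Weighted Rules

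*Weights* are numbers $0=w_0<w_1\le\dots\le w_n$. For $a\in\mathbb R^N_+$ with ordered entries $a_{[1]}\ge\dots\ge a_{[n]}$, define
$$\Phi(a)=\sum_{m=1}^n(w_m-w_{m-1})\,a_{[m]}=\int_0^\infty w_{|\{i\,:\,a_i>\tau\}|}\,d\tau .$$
Thus $\Phi(a)/w_n$ is a rank-weighted average of the entries of $a$.

**Definition 2.** Let $t(c,e)$ be the largest $t\in[0,\lambda(c,e)]$ with $\Phi(c\wedge t)\le w_nL$. The *rank-weighted rule* is
$$\chi^w(c,e)=\psi^{t(c,e)}(c,e).$$

The rule raises a common level until the weighted average of the baselines reaches $L$ or the estate runs out. It satisfies $SLBA_L$, because $\Phi(c\wedge t)\le w_nt$. Constant weights $w_1=\dots=w_n$ give $\psi^L$. Weights proportional to $m$ give the *linear rule*, which divides the first $nL$ units by CEA and the rest in proportion to the unpaid claims.

**Example 1.** Let $n=3$, $L=10$ and $e=30$. Suppose agents 1 and 2 turn $c=(0,100,900)$ into $c'=(50,50,900)$. At $c'$ the guarantee forces the awards $(10,10,10)$. At $c$, the P–CEA rule gives about $(0,10.92,19.08)$, so the pair gains about $9.08$. The linear rule gives $(0,15,15)$, so the pair gains $5$.

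Rank-weighted rules keep several familiar properties of the P–CEA family.

**Anonymity and Order Preservation.** The level is symmetric in the claims, and every outcome is an outcome of some $\psi^t$.

**Resource Monotonicity.** We have $\chi^w(c,\cdot)=\psi^{t(c)}(c,\cdot)$, where $t(c)=\sup\{t:\Phi(c\wedge t)\le w_nL\}$ does not depend on the estate.

**Continuity.** The level $t(c,e)$ is the unique zero of $\max\{\Phi(c\wedge t)-w_nL,\ (c\wedge t)_N-e\}$. This expression is jointly continuous and strictly increasing in $t\in[0,\max_ic_i]$. Hence the level and the awards are continuous.

## 3 The Least Manipulable Rules

### 3.1 A Linear Program

Call a pair of integers $(m,s)$ *admissible* if $m\ge2$, $1\le s\le d$ and $m+s\le n$.

**Definition 3.** A real vector $f=(f_2,\dots,f_n)$ is *$G$-feasible* if, for all admissible $(m,s)$,
$$(s+1)f_{m+s}-f_m\le G,\tag{1}$$
$$(m-1)(f_m-f_{m+s})\le G.\tag{2}$$
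Let $g(n,k)$ be the least $G$ for which some $G$-feasible vector has $f_n=1$.

To interpret the program, imagine $m$ claimants. One is very large, and each of the others receives a bonus $f_m$ at her expense. Inequality (1) limits the gain of a small claimant who brings in $s$ partners. Inequality (2) limits the gain of the large claimant, who can lower the other $m-1$ bonuses by doing the same.

Adding (1) to $1/(m-1)$ times (2) gives
$$f_{m+s}\le\frac{m}{(m-1)s}\,G\qquad\text{for all admissible }(m,s).\tag{3}$$

**Lemma 1.** *There is a coordinatewise greatest $1$-feasible vector $f^*$. It satisfies $f_2^*\ge\dots\ge f_n^*>1/d$, and $g(n,k)=1/f_n^*$.*

*Proof.* For small $\varepsilon>0$, the vector $f_m=1/d+\varepsilon k^{-m}$ is $1$-feasible. Indeed, (1) holds for $s=d$, and all other constraints are slack at $\varepsilon=0$.

The $1$-feasible vectors are bounded above, by (3) and $f_2\le f_3+1$. Each constraint bounds one coordinate from above by an increasing affine function of another. Hence the coordinatewise supremum $f^*$ of all $1$-feasible vectors is $1$-feasible. Since (3) forces $G>0$ when $f_n=1$, rescaling gives $g(n,k)=1/f^*_n$.

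It remains to prove monotonicity. Put $\tilde f_m=\max_{l\ge m}f^*_l$, and fix an admissible $(m,s)$. For some $l\ge m$,
$$(s+1)\tilde f_{m+s}=(s+1)f^*_{l+s}\le1+f_l^*\le1+\tilde f_m.$$
Also, either $\tilde f_m=\tilde f_{m+s}$, or $\tilde f_m=f_l^*$ with $m\le l<m+s$. In the second case,
$$\tilde f_m\le f^*_{m+s}+\frac1{l-1}\le\tilde f_{m+s}+\frac1{m-1}.$$
So $\tilde f$ is $1$-feasible, and therefore $\tilde f=f^*$. ∎

We can now state the main result.

**Theorem 1.** *For $2\le k<n$,*
$$\min\{\Gamma_k(\varphi):\varphi\text{ satisfies }SLBA_L\}=g(n,k)\,L,$$
*and a rank-weighted rule attains the minimum. Moreover, let $C\to\infty$ and $e/C\to\rho$ with $nL\le e<C$. Then the infimum of $\Gamma_k(\varphi;C,e)$ over rules satisfying $SLBA_L$ tends to $(1-\rho)g(n,k)L$, and the same rule attains this limit.*

Section 3.2 proves the lower bound, and Section 3.3 constructs the rule.

### 3.2 The Lower Bound

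Averaging a rule over all relabelings of the agents gives an anonymous rule, its *symmetrization*. This operation preserves $SLBA_L$ and does not increase $\Gamma_k(\cdot\,;C,e)$.

For fixed $\varphi$, $C$ and $e$, and for $c_N=C$, write
$$\delta_i(c)=\varphi_i(c,e)-\frac eC\,c_i.$$
Then $\delta_N(c)=0$, and $\delta_i(c)=0$ whenever $c_i=0$. A reallocation by $S$ changes $\delta_S$ and $\varphi_S$ by the same amount.

**Lemma 2.** *Let $\varphi$ be anonymous with $\Gamma_k(\varphi;C,e)\le G$. If $c$ has at most two positive entries, then $|\delta_i(c)|\le3G$ for all $i$.*

*Proof.* Let $v(x)=\delta_1(x,C-x,0,\dots,0)$. This function is bounded, and $v(C-x)=-v(x)$.

For $x\le C/2$, let $y$ be the common value of $\delta_1$ and $\delta_2$ at $(x,x,C-2x,0,\dots,0)$. Merging the first two claims gives $|v(2x)-2y|\le G$. Merging the second and third gives $|v(x)-y|\le G$. Hence $2|v(x)|\le|v(2x)|+3G$. Taking suprema over $x\le C/2$ yields $2\sup|v|\le\sup|v|+3G$. ∎

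**Proposition 1.** *Let $C>e\ge nL$, and let $R\ge1$ be an integer with $C\ge k^RL$. If $\varphi$ satisfies $SLBA_L$ at the estate $e$, then*
$$\Gamma_k(\varphi;C,e)\ \ge\ \Big(1-\frac eC\Big)\frac{g(n,k)\,L}{1+3n/R}.$$

*Proof.* We may assume that $\varphi$ is anonymous. Put $G=\Gamma_k(\varphi;C,e)$. We extract from $\varphi$ a vector that is nearly $G$-feasible.

For $2\le m\le n$, let $\Delta_m$ be the set of claims vectors with total $C$ and at most $m$ positive entries. For $r\ge1$ and $x>0$, define
$$H_x(m,r)=\inf\{\delta_i(c):\ c\in\Delta_m,\ c_i=x,\ \text{at least }r\text{ agents claim exactly }x\},$$
with $\inf\emptyset=+\infty$. This quantity is nondecreasing in $r$. Since $\lambda\ge e/n\ge L$, a claim of $L$ is paid in full. Together with Lemma 2, this gives
$$H_L(m,1)\ge(1-e/C)L,\qquad H_x(m,1)\le3G\quad(0<x\le C).\tag{4}$$

*Step 1: Splitting and merging.* For all admissible $(m,s)$,
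$$H_{(s+1)x}(m,1)\ge(s+1)H_x(m+s,s+1)-G,\tag{5}$$
$$H_x(m+s,m-1)\ge H_x(m,m-1)-\frac G{m-1}.\tag{6}$$

For (5), take $c\in\Delta_m$ with $c_i=(s+1)x$. At least $s$ agents claim zero. Let $i$ share her claim equally with $s$ of them. The new vector lies in $\Delta_{m+s}$, and the sum of $\delta$ over these $s+1$ agents is at most $\delta_i(c)+G$.

For (6), take $c\in\Delta_{m+s}$ and a set $T$ of $m-1$ agents who claim $x$. Choose $s+1$ agents outside $T$ who hold all the other positive claims, and merge their claims into one. The new vector $c'$ lies in $\Delta_m$. Since $\delta_N=0$, we have $\delta_T(c)\ge\delta_T(c')-G$. By anonymity, all agents who claim $x$ in a given problem have the same $\delta_i$. Dividing by $m-1$ proves (6).

*Step 2: Candidate vectors.* A *chain to $M$* is a sequence of integers $2\le m_0<\dots<m_z=M$, with $z\ge0$, whose consecutive terms differ by at most $d$. For $q=0,\dots,R$ and $2\le M\le n$, define
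$$f^q_M=\sup\Big[H_x(m_0,1)-\sum_{l<z}\frac G{m_l-1}\Big],$$
where the supremum is over all chains to $M$ and all $0<x\le k^qL$. By (4),
$$(1-e/C)L\le f^0_M\le f^1_M\le\dots\le f^R_M\le3G.\tag{7}$$
A chain to $m$ extends to a chain to $m+s$, so every $f^q$ satisfies (2).

*Step 3: A shifted form of (1).* We claim that for $q<R$ and admissible $(m,s)$,
$$(s+1)f^q_{m+s}-G\le f^{q+1}_m.\tag{8}$$
Fix $0<x\le k^qL$ and a chain $m_0<\dots<m_z=m+s$. Let $i$ be the first index with $m_i\ge s+2$. It exists because $m\ge2$.

For $l<i$ we have $m_l-1\le s$. Apply (6) successively along $m_0,\dots,m_i$, using the monotonicity of $H_x$ in its second argument. This gives
$$H_x(m_i,s+1)\ge H_x(m_0,1)-\sum_{l<i}\frac G{m_l-1}.$$

For $l\ge i$ we have $m_l\ge s+2$, which implies
$$\frac1{m_l-s-1}\le\frac{s+1}{m_l-1}.$$
Now $m_i-s<\dots<m_z-s$ is a chain to $m$, and $(s+1)x\le k^{q+1}L$. By (5) and the last two displays,
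$$f^{q+1}_m\ \ge\ H_{(s+1)x}(m_i-s,1)-\sum_{i\le l<z}\frac G{m_l-s-1}\ \ge\ (s+1)\Big[H_x(m_0,1)-\sum_{l<z}\frac G{m_l-1}\Big]-G.$$
Taking the supremum proves (8).

*Step 4: Choosing $q$.* By (7), the nonnegative increments $f_M^{q+1}-f_M^q$ sum to at most $3nG$ over all $q<R$ and all $M$. So for some $q<R$, every increment $f_M^{q+1}-f_M^q$ is at most $3nG/R$. By (8) and Step 2, this $f^q$ is $(1+3n/R)G$-feasible. Therefore
$$(1+3n/R)\,G\ \ge\ g(n,k)f^q_n\ \ge\ g(n,k)(1-e/C)L.\qquad∎$$

### 3.3 A Rule That Attains the Bound

The program records only how many agents hold claims. A rule must also withstand transfers that leave agents with small positive claims. Two further conditions on the weights take care of this. Write $W_m=w_{\min\{m+d,\,n\}}$.

**Definition 4.** Weights $w$ are *regular* if

- **(R1)** the vector $(1/w_2,\dots,1/w_n)$ is $1$-feasible;
- **(R2)** $w_{m+1}-w_m\le w_2$ for $1\le m<n$;
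- **(R3)** $W_m/(m-1)$ is nonincreasing in $m\in\{2,\dots,n\}$.

Let $h(x,y)=xy/(x+y)$. Under (R1), constraint (2) gives
$$w_m\ge h(m-1,W_m)\qquad(2\le m\le n),\tag{9}$$
the case $m=n$ being trivial.

**Proposition 2.** *Let $w$ be regular, and put $G=w_nL$ and $A=G\max_{1\le m\le n}(m/w_m)$. For all $C>e$,*
$$\Gamma_k(\chi^w;C,e)\ \le\ G\,\frac{C-e}{C-\min\{e,A\}}\ \le\ G.$$

*Proof.* Let $c'$ be a reallocation of $c$ by $S$, where $|S|\le k$ and $c_N=C$, and suppose that $S$ gains. Put $T=N\setminus S$. Let $t,t'$ be the two levels, and let $a=c\wedge t$ and $a'=c'\wedge t'$ be the baselines. For $\tau\ge0$, write
$$j=|\{i\in T:c_i>\tau\}|,\qquad p=|\{i\in S:c_i>\tau\}|,\qquad p'=|\{i\in S:c'_i>\tau\}|.$$
These are nonincreasing functions of $\tau$, and
$$\Phi(a)=\int_0^tw_{j+p}\,d\tau\le G,\qquad\Phi(a')=\int_0^{t'}w_{j+p'}\,d\tau\le G.$$
Since $S$ gains, it is not paid in full at $c$, and $T$ is not paid in full at $c'$. Hence $p\ge1$ on $[0,t]$ and $j\ge1$ on $[0,t']$. Let $J\ge1$ be the value of $j$ at $t'$.

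*Step 1: If $\Phi(a')\le\Phi(a)$, then $a'_S-a_S\le G$.* Put $\mu=1/w_{J+1}\le1/w_2$.

Fix $\tau<t'$, so that $j\ge J$, and let $D(r)=r-\mu w_{j+r}$ for $r=0,\dots,|S|$. By (R2), $D$ is nondecreasing. Also $D(1)\le0$. We claim that
$$p'-(1+\mu)w_{j+p'}\le D(1).\tag{10}$$
If $p'\le1$, the left side is at most $D(p')\le D(1)$. If $p'\ge2$, constraint (1) for $(j+1,p'-1)$ gives $p'-w_{j+p'}\le w_{j+p'}/w_{j+1}$. The left side is then at most $(w_{j+p'}/w_{j+1})D(1)\le D(1)$.

Thus the left side of (10) is nonpositive. If also $\tau<t$, it is at most $D(p)=p-\mu w_{j+p}$.

For $t'\le\tau<t$ we have $j\le J$, and (R2) gives
$$p-\mu w_{j+p}\ \ge\ p-\mu w_{J+p}\ \ge\ 1-\mu w_{J+1}=0.$$
Whichever of $t$ and $t'$ is larger, it follows that
$$\int_0^{t'}\big[p'-(1+\mu)w_{j+p'}\big]d\tau\le\int_0^t\big[p-\mu w_{j+p}\big]d\tau .$$
That is, $a'_S-a_S\le\Phi(a')+\mu\,[\Phi(a')-\Phi(a)]\le G$.

*Step 2: If $\Phi(a)\le\Phi(a')$, then $a_T-a'_T\le G$.* This is clear if $t\le t'$, so let $t>t'$. For $1\le r<n$, put $\beta_r=r/(r+W_{r+1})$. By (R3), $\beta_r$ is nondecreasing in $r$. By (9),
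$$w_{r+1}\ge\beta_rW_{r+1}=(1-\beta_r)\,r.$$
For $\tau<t'$ we have $j\ge J$, so $w_{j+p}\ge w_{j+1}\ge\beta_JW_{j+1}\ge\beta_Jw_{j+p'}$. For $t'\le\tau<t$ we have $j\le J$, so $w_{j+p}\ge w_{j+1}\ge(1-\beta_J)j$. Integrating,
$$\Phi(a')\ge\Phi(a)\ge\beta_J\Phi(a')+(1-\beta_J)(a_T-a'_T).$$
Since $\beta_J<1$, this gives $a_T-a'_T\le\Phi(a')\le G$.

*Step 3: Both bounds always hold.* If $\Phi(a)=\Phi(a')$, both steps apply.

If $\Phi(a')<\Phi(a)$, then $\Phi(a')<G$. The level $t'$ was therefore stopped by the estate, so $a'_N=e\ge a_N$. Step 1 then gives $a_T-a'_T\le a'_S-a_S\le G$.

Likewise, if $\Phi(a)<\Phi(a')$, then $a_N=e\ge a'_N$, and Step 2 gives $a'_S-a_S\le a_T-a'_T\le G$.

*Step 4: The proportional stage.* Let $x=c_S-a_S$ and $y=c_T-a_T$, and define $x',y'$ in the same way from $c'$ and $a'$. By Step 3, $x-x'\le G$ and $y'-y\le G$. The shortfall $C-e$ is borne in proportion to the unpaid claims, so the gain of $S$ is
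$$(C-e)\Big[\frac x{x+y}-\frac{x'}{x'+y'}\Big]=(C-e)\,\frac{(x-x')y+x(y'-y)}{(x+y)(x'+y')}\le G\,\frac{C-e}{C-a'_N}.$$
Finally, $a'_N\le e$, and the integral formula for $\Phi$ gives $a'_N\le\Phi(a')\max_m(m/w_m)\le A$. ∎

We now show that the greatest solution of the program satisfies (R2) and (R3) automatically.

**Lemma 3.** *The weights $w_m=1/f_m^*$ for $m\ge2$, with $w_1=w_2/2$, are regular.*

*Proof.* By Lemma 1, the weights are nondecreasing, are at most $d$, and satisfy (R1). Put
$$u_m=\frac{w_m}{1+w_m}=\frac1{1+f^*_m},$$
which is nondecreasing in $m$. Constraint (1) reads
$$w_{l+s}\ge(s+1)u_l,\tag{11}$$
and this also holds for $s=0$. By (3) for $(2,d)$ and (9) for $m=2$,
$$w_{d+2}\ge\frac d2,\qquad w_2\ge u_{d+2}\ge\frac d{d+2}.\tag{12}$$

For each $M$, some constraint that bounds $f^*_M$ from above is tight, since otherwise $f_M^*$ could be increased. If it is of type (2), monotonicity shows that the constraint with the largest available $s$ is tight too. So each $M$ falls into one of two cases:

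- **(U)** $w_M=(s+1)u_l$ for an admissible $(l,s)$ with $l+s=M$;
- **(D)** $M<n$ and $w_M=h(M-1,W_M)$.

*Proof of (R2).* The case $m=1$ is immediate. Let $\sigma=w_M-w_{M-1}$ be the largest increment with $M\ge3$, and suppose that $\sigma>w_2$.

*Case 1: (U) with $l\le d+2$.* By (11), $w_{M-1}\ge s\,u_l$. Hence $\sigma\le u_l\le u_{d+2}\le w_2$, a contradiction.

*Case 2: (U) with $l\ge d+3$.* By (11), $w_{M-1}\ge(s+1)u_{l-1}$. With (12), this gives the contradiction
$$\sigma\le(s+1)\frac{w_l-w_{l-1}}{(1+w_l)(1+w_{l-1})}\le\frac{(d+1)\,\sigma}{(1+d/2)^2}<\sigma.$$

*Case 3: (D).* Put $x=M-2\ge1$ and $y=W_{M-1}\le d$. Then $W_M\le y+\sigma$. By (9) and the concavity of $h$,
$$\sigma\le h(x+1,y+\sigma)-h(x,y)\le\frac{y^2+\sigma x^2}{(x+y)^2}.$$
Rearranging gives $\sigma\le y/(y+2x)\le d/(d+2)\le w_2$, again a contradiction.

*Proof of (R3).* We show that $W_{m+1}/W_m\le m/(m-1)$ by downward induction on $m\in\{2,\dots,n-1\}$. If $m+d\ge n$, the ratio is $1$. Otherwise it equals $w_M/w_{M-1}$, where $M=m+d+1$.

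In case (U) we have $l\ge m+1\ge3$. By (11) and (2),
$$\frac{w_M}{w_{M-1}}\le\frac{u_l}{u_{l-1}}=\frac{1+f^*_{l-1}}{1+f^*_l}\le1+f^*_{l-1}-f^*_l\le1+\frac1{l-2}\le\frac m{m-1}.$$

In case (D), the induction hypothesis at $M-1>m$ gives $W_M/W_{M-1}\le(M-1)/(M-2)$. The function $h$ is increasing and homogeneous of degree one, so (9) yields
$$\frac{w_M}{w_{M-1}}\le\frac{h(M-1,W_M)}{h(M-2,W_{M-1})}\le\frac{M-1}{M-2}\le\frac m{m-1}.\qquad∎$$

*Proof of Theorem 1.* The weights of Lemma 3 have $w_n=g(n,k)$. By Proposition 2, $\Gamma_k(\chi^w)\le g(n,k)L$. The finer bound in that proposition tends to $(1-\rho)g(n,k)L$ as $C\to\infty$ and $e/C\to\rho$.

Proposition 1, with $R=\lfloor\log_k(C/L)\rfloor$, gives a lower bound with the same limit for every rule satisfying $SLBA_L$. Taking $e=nL$ and $C\to\infty$ shows that $\Gamma_k(\varphi)\ge g(n,k)L$. ∎

### 3.4 Explicit Values

**Proposition 3.** *Let $2\le k<n$.*

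1. *We have $g(n,k)<k-1$.*
2. *If $n\ge2k-1$, then*
$$\frac1{g(n+k-1,k)}-\frac1{k-1}=\frac1k\Big(\frac1{g(n,k)}-\frac1{k-1}\Big).$$
3. *Write $n=k+r(k-1)+b$ with integers $r\ge0$ and $1\le b\le k-1$. Then*
$$g(n,k)\ge(k-1)\,\frac{bk^r}{bk^r+1},$$
*with equality if $k\le4$. In particular, $g(n,2)=1/(1+2^{3-n})$.*
4. *Let $\nu$ be the integer nearest to $\sqrt n$. If $k\ge n-\nu+1$, then the linear rule attains the minimum in Theorem 1, and*
$$g(n,k)=\frac{(\nu-1)(n-\nu)}\nu=(\sqrt n-1)^2-\frac{(\nu-\sqrt n)^2}\nu.$$

*Proof.* Part 1 follows from Lemma 1.

For a $1$-feasible $f$, (3) gives $df_{k+b}-1\le1/b$, and (1) gives $df_{m+d}-1\le(df_m-1)/k$. Hence
$$df_m-1\le\frac1{bk^r}\qquad\text{whenever }m=k+rd+b\le n,\ r\ge0,\ 1\le b\le d.\tag{13}$$
This proves the inequality in Part 3.

*Part 2.* Let $n\ge2k-1$, and extend $f=f^*$ by $f_{n+1}=(1+f_{n+1-d})/k$. We check the new constraints, which are those with $m+s=n+1$. In all of them, $m\ge n+1-d\ge k+1$.

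Constraint (1) is an equality for $s=d$. For $s<d$, (13) gives $f_{n+1-d}\le2/d$, so
$$(s+1)f_{n+1}\le\frac{d+2}{d+1}\le1+\frac1d\le1+f_m.$$
For (2), monotonicity gives $f_{n+1}\ge(1+f_m)/k$. Writing $m=k+rd+b$ and using (13) and Bernoulli's inequality,
$$(m-1)(f_m-f_{n+1})\le\frac{(m-1)(df_m-1)}k\le\frac{b+(r+1)d}{b\,k^{r+1}}\le1.$$

The extension is thus $1$-feasible for $n+1$ agents. It is the greatest such vector, because any other restricts to a $1$-feasible vector for $n$ agents and obeys (1). Extending $d$ times gives $f_{n+d}=(1+f_n)/k$, which is Part 2.

*Part 3, equality.* For $k=2,3,4$ and $n=2k-1$, substitution in (1) and (2) shows that the respective vectors
$$(3,\,2),\qquad\Big(2,\tfrac54,1,\tfrac34\Big),\qquad\Big(\tfrac53,1,\tfrac79,\tfrac23,\tfrac12,\tfrac49\Big)$$
are $1$-feasible. They meet (13) with equality for $k+1\le m\le2k-1$. Their restrictions settle smaller $n$, and the extension in Part 2 settles larger $n$.

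*Part 4.* Since $\nu(\nu-1)\le n\le\nu(\nu+1)$, the integer $\nu$ maximizes $(m-1)(n-m)/m=n+1-m-n/m$ over positive integers $m$. Call the maximum $\gamma$. The pair $(\nu,n-\nu)$ is admissible, so (3) gives $g(n,k)\ge\gamma$.

Conversely, for $f_m=n/m$, the left sides of (1) and (2) both equal
$$\frac{m-1}m\cdot\frac{ns}{m+s}\le\frac{(m-1)(n-m)}m\le\gamma.$$
So $g(n,k)=\gamma$, and the weights $w_m=\gamma m/n$ satisfy (R1). They also satisfy (R2) and (R3), so Proposition 2 applies to the linear rule. ∎

A reallocation does not change the estate, so the floor may depend on $e$. Taking $L=e/n$ in Propositions 1 and 2 settles the same question for the classical equal-division guarantee.

**Corollary 1.** *Fix $e>0$. Among rules with $\varphi_i(c,e)\ge\min\{c_i,e/n\}$ for all $c$ and $i$, the least value of $\sup_C\Gamma_k(\varphi;C,e)$ is $g(n,k)\,e/n$. If $k\ge n-\nu+1$, the CEA rule attains it.*

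Against pairs in a large population, CEA is far from optimal. It lets one of two large claimants raise her total from $e/2$ to $2e/3$ with a single partner, whereas the optimal gain is below $e/n$.

**Remark 1.** For $n=3$, the linear rule satisfies $NAR_L$ as well as $SLBA_L$. Suppose a pair reallocates while staying at or above the effective floor $\min\{L,\lambda\}$. If $\lambda\le L$, the CEA awards are unchanged. Otherwise, either the third claim is at most $L$ and is paid in full both times, or all claims are at least $L$ and the rule agrees with $\psi^L$.

Example 1 therefore shows that the two axioms do not force $\psi^L$ when only two claims reach the floor. The proof of Theorem 1 in Bandyopadhyay et al. (2026) uses a third such agent, and the statement needs that qualification. Our results do not rely on it.

## 4 Consistent Rules

Now suppose that rules are also defined for subsets of $N$. We use only the two-agent form of consistency.

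**Axiom (Consistency).** If $x=\varphi(c,e)$ and $x_i+x_j<c_i+c_j$ for distinct $i,j$, then $\varphi((c_i,c_j),x_i+x_j)=(x_i,x_j)$.

The rule $\psi^L$ is consistent (Bandyopadhyay et al., 2026). The optimal rules of Section 3 reward a claimant for the presence of potential partners whom she has not used. Consistency forbids this, and the whole improvement disappears.

**Theorem 2.** *Let $2\le k<n$, and let $\varphi$ be a consistent rule satisfying $SLBA_L$. For every $\rho\in(0,1)$,*
$$\limsup_{C\to\infty,\ e/C\to\rho}\Gamma_k(\varphi;C,e)\ \ge\ (1-\rho)(k-1)L,$$
*with equality for $\psi^L$. Moreover, $\Gamma_k(\varphi)\ge(k-1)L=\Gamma_k(\psi^L)$.*

*Proof. Lower bound.* We may assume that the upper limit is finite. Let $G$ exceed it, fix an integer $R\ge1$, and put $B=k^RL$. Choose $K$ so large that $\rho K-RB\ge nL$ and
$$\Gamma_k(\varphi;C,e)\le G\quad\text{whenever }K\le C\le K+B\text{ and }\rho K-RB\le e\le\rho K.$$

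For $0\le r\le R$, a *problem of order $r$* is an $n$-agent problem in which one agent claims $k^rL$, another claims $K$, the others claim zero, and
$$\rho K-(R-r)B\le e\le\rho K.$$
Let $\alpha_r$ be the infimum of the first agent's award over all such problems, with all choices of the two agents. By $SLBA_L$, $\alpha_0=L$.

Take a problem of order $r+1$, and let $o$ be the agent who claims $K$. Let the other claimant share her claim equally with $k-1$ agents who claim zero, and let $x$ be the resulting awards. For each member $i$ of this coalition,
$$e-B\le x_i+x_o\le e.$$
So the problem in which only $i$ and $o$ keep their new claims, and the estate is $x_i+x_o$, has order $r$. It reduces to the same two-agent problem for $\{i,o\}$ as the manipulated problem does. By consistency, $i$ receives $x_i$ in it, and hence $x_i\ge\alpha_r$.

The coalition gains at most $G$, so $\alpha_{r+1}\ge k\alpha_r-G$. By induction,
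$$\alpha_R\ge\frac Gd+k^R\Big(L-\frac Gd\Big).$$

Now apply Lemma 2 to the symmetrization of $\varphi$ at $C=K+B$ and $e=\rho K$. Averaged over the choices of the two agents, the award on the claim $B$ is at most $\rho B+3G$. Hence $\alpha_R\le\rho k^RL+3G$. Dividing by $k^R$ and letting $R\to\infty$ gives $L-G/d\le\rho L$, that is, $G\ge(1-\rho)dL$. Letting $\rho\to0$ gives $\Gamma_k(\varphi)\ge dL$.

*Attainment.* The constant weights $w_1=\dots=w_n=d$ are regular and define $\psi^L$. Proposition 2 gives
$$\Gamma_k(\psi^L;C,e)\le dL\,\frac{C-e}{C-\min\{e,nL\}},$$
which matches both lower bounds. ∎

Under $SLBA_L$, imposing consistency therefore raises the least manipulability by exactly $(k-1-g(n,k))L>0$. With three agents, it doubles it.

## 5 Dual Analysis

The dual of $\varphi$ is $\varphi^{\rm dual}(c,e)=c-\varphi(c,c_N-e)$ for $e>0$, with zero awards at $e=0$. The dual of $SLBA_L$ requires each agent to bear a minimum loss:
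$$c_i-\varphi_i(c,e)\ge\min\{c_i,L,\lambda(c,c_N-e)\}\qquad(e>0).\tag{14}$$

A coalition's gain in moving from $c$ to $c'$ under $\varphi^{\rm dual}$ equals its gain in moving from $c'$ to $c$ under $\varphi$ at the estate $C-e$. Thus $\Gamma_k(\varphi^{\rm dual};C,e)=\Gamma_k(\varphi;C,C-e)$ for $0<e<C$. Duality also preserves consistency, so Theorems 1 and 2 carry over.

**Corollary 2.** *Let $2\le k<n$. The least manipulability among rules satisfying (14) is $g(n,k)L$. Among consistent rules satisfying (14), it is $(k-1)L$, and the dual of $\psi^L$ attains it.*

## 6 Conclusion

A guaranteed minimum $L$ forces a worst-case gain of exactly $g(n,k)L$ for coalitions of at most $k<n$ agents. The two-stage form of the P–CEA rule suffices to reach this bound, provided that the baseline responds to the claims. With a fixed baseline the bound is missed, but the rule is then optimal among consistent rules with the same guarantee.

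Two questions remain. Our optimal weights depend on $k$, and we have not determined which combinations $(\Gamma_2,\dots,\Gamma_{n-1})$ a single rule can achieve. We have also measured gains in absolute terms, and gains relative to a coalition's original award may favor different rules.
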